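\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\base}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cost}{\mathbf{Cost}}

\title{\bf A Short Proof of the Finite-time Cost Bound\\ for Distributed Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the cost of decentralization in distributed detection. Shahrampour, Rakhlin and Jadbabaie showed that, in a fixed network, the cumulative Kullback-Leibler divergence between an agent's belief and the centralized belief is bounded {\it independently of time}, with high probability. We give a short, self-contained proof of their theorem, which also yields a smaller bound. The main tool is the triangle inequality in $L^p$. It controls both the mixing of the network and the accumulated detection error, so no union bound over rounds and no burn-in time is needed. We also show that their companion bound for {\it switching} networks fails as stated, and we prove a corrected version with the same tool.
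\end{abstract}

\section{Introduction}
In distributed detection, several agents try to identify an unknown state of the world from signals that may be inconclusive for each of them alone. The classical formulation leaves the decision to a fusion center \cite{tenney,tsitsiklis}. In the social learning model of Jadbabaie et al.\ \cite{jmst}, every agent instead keeps a belief of its own and revises it by consulting its neighbors.

Many results on this model are {\it asymptotic}. Shahrampour and Jadbabaie \cite{sj} derive an update rule from the dual averaging method of Duchi et al.\ \cite{duchi}, and prove exponential convergence under gossip. Lalitha et al.\ \cite{lalitha} find the learning rate of agents who average their posteriors geometrically. Bajovi\'c \cite{bajovic} studies large deviations in random networks, where long periods of isolation limit the error exponent.

On the {\it finite-time} side, Nedi\'c et al.\ \cite{nedic} give concentration bounds for the beliefs. Shahrampour et al.\ \cite{source,srj} compare each agent with a centralized detector through a cumulative Kullback-Leibler (KL) cost. The main theorem of \cite{source} bounds this cost uniformly in the horizon, and refers to \cite{srj} for its proof. That argument is the closest work to ours, and we know of no other proof. It combines a mixing lemma, a variance bound for the divergence, an estimate of that variance, and a belief concentration bound from McDiarmid's inequality. It then takes a union bound over rounds and splits the horizon using two burn-in times.\footnote{Our description and numbering follow the 2014 arXiv text of \cite{srj}, where the union bound leaves a $\log T$ dependence. The statement proved here is the stronger, horizon-free one in \cite[Theorem 1]{source}.}

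In this paper we replace most of these steps by one observation. If the $p$-th moments of a nonnegative sequence decay geometrically, then the $L^p$ norm of its sum is at most a geometric series, however dependent the terms are. The choice $p=\log_2 n$ gives the mixing estimate for a network of $n$ agents. A second choice of $p$ bounds the error accumulated over all rounds, after a single use of Markov's inequality. From \cite{srj} we keep the idea of bounding the cost of a round by the error of the centralized detector, which we prove directly by Jensen's inequality. Mixing estimates of the kind we need appear in \cite{duchi,srj}, and passing from moments to tails is a standard device (see e.g.\ \cite[Chapter 2]{blm}). Our proof of the theorem uses no result from these works.

Section \ref{sec:model} sets out the model and the two detectors. Section \ref{sec:analysis} presents the results for fixed and switching networks, and Section \ref{sec:conclusion} concludes. All proofs are given in the Appendix.

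\section{The Problem Description and Algorithm}\label{sec:model}
\subsection{Notation}
Vectors are columns, and $\log$ is the natural logarithm. Other symbols are listed below.
\begin{center}\small
\begin{tabular}{|c||l|}
\hline
$[n]$ & The integers $1,\dots,n$\\ \hline
$x(k)$ & Coordinate $k$ of the vector $x$\\ \hline
$\base_k,\ \one$ & The $k$-th standard basis vector and the all-ones vector\\ \hline
$\|x\|_p,\ \|Y\|_{L^p}$ & The $p$-norm of a vector, and $(\Ex|Y|^p)^{1/p}$ for a random variable\\ \hline
$\|\mu-\pi\|_{\rm TV}$ & The distance $\frac12\|\mu-\pi\|_1$\\ \hline
$D_{KL}(\mu\|\pi)$ & The mean of $\log(\mu/\pi)$ under $\mu$\\ \hline
$\sigma_2(W)$ & Second largest singular value of $W$\\ \hline
\end{tabular}
\end{center}

\subsection{Observation Model}
We work in the setting of \cite{source}. There are $n\ge2$ agents and $m\ge2$ states $\theta_1,\dots,\theta_m$, of which $\theta_1$ is true. In round $t\geq 1$, agent $i$ sees a signal $s_{i,t}$ with likelihood $\ell_i(\cdot|\theta_1)$. Signals are independent across rounds and agents. Put
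\[
\psi_{i,t}(k):=\log\ell_i(s_{i,t}|\theta_k),\qquad
\I(\theta_1,\theta_k):=\frac1n\sum_{i=1}^nD_{KL}\big(\ell_i(\cdot|\theta_1)\,\|\,\ell_i(\cdot|\theta_k)\big).
\]
The false states are labeled so that $\I:=\I(\theta_1,\theta_2)=\min_{k\ge2}\I(\theta_1,\theta_k)$.
\begin{description}
\item[A1.] Log-marginals are bounded: $|\log\ell_i(\cdot|\theta_k)|\le B$ for all $i\in[n]$ and $k\in[m]$.
\item[A2.] Each false state can be distinguished from $\theta_1$ by some agent. Equivalently, $\I>0$.
\end{description}
Note that {\bf A1} gives $\I\le2B$.

\subsection{Network Model}
Communication in round $t$ is described by a symmetric, doubly stochastic matrix $W(t)$ with positive diagonal. These matrices are i.i.d.\ and independent of the signals. We write $W:=\Ex[W(t)]$, and call the network {\it fixed} when $W(t)=W$ almost surely.
\begin{description}
\item[A3.] The graph formed by the positive entries of $W$ is connected.
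\end{description}
Then $W$ is irreducible and aperiodic, so its {\it spectral gap} $\gamma:=1-\sigma_2(W)$ lies in $(0,1]$. By symmetry, $W$ preserves the subspace orthogonal to $\one$, and its operator norm there is $1-\gamma$.

\subsection{Centralized vs.\ Decentralized Detection}
Starting from $\phi_0=\phi_{i,0}=0$, the centralized detector and agent $i$ compute the scores
\[
\phi_t=\phi_{t-1}+\frac1n\sum_{j=1}^n\psi_{j,t},\qquad
\phi_{i,t}=\sum_{j=1}^n[W(t)]_{ij}\phi_{j,t-1}+\psi_{i,t}.
\]
Given a learning rate $\eta>0$, their beliefs are the probability vectors
\[
\mu_t(k)\propto\exp\{\eta\phi_t(k)\},\qquad \mu_{i,t}(k)\propto\exp\{\eta\phi_{i,t}(k)\}.
\]
To compare the scores, fix $i$ and $t$. For $0\le\tau<t$, let
\[
v_\tau(j):=\big[W(t)W(t-1)\cdots W(t-\tau+1)\big]_{ij}-\frac1n,
\]
where the empty product is the identity. Each $v_\tau$ is a difference of two probability vectors, so $v_\tau\perp\one$ and $\|v_\tau\|_1\le2$. Also $\|v_0\|_2\le1$. Unrolling the updates gives $\phi_{i,t}-\phi_t=\sum_{\tau,j}v_\tau(j)\psi_{j,t-\tau}$, and hence, by {\bf A1},
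\begin{equation}\label{eq:unroll}
\|\phi_{i,t}-\phi_t\|_\infty\le 2B\sum_{\tau=0}^{t-1}b_\tau,\qquad\text{where}\quad b_\tau:=\tfrac12\|v_\tau\|_1\le\min\big\{1,\sqrt n\,\|v_\tau\|_2\big\}.
\end{equation}

\section{Finite-time Analysis}\label{sec:analysis}
We begin with the cost bound for fixed networks, which is our main subject, and then turn to beliefs in switching networks.

\subsection{Fixed Network Topology}
The decentralization cost of agent $i$ over $T$ rounds is
\[
\Cost_{i,T}:=\sum_{t=1}^TD_{KL}(\mu_{i,t}\|\mu_t).
\]

\begin{theorem}\label{thm:cost}
Suppose that the network is fixed, that {\bf A1}--{\bf A3} hold, and that $\eta=\frac{\gamma}{16B\log n}$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Cost_{i,T}\le\frac{16B^2}{\I^2}\log\frac{em}{\delta}+\frac{32B\log n}{\I}\,\frac{\log m+1}{\gamma}
\end{equation}
simultaneously for all agents $i\in[n]$ and all horizons $T\geq 1$.
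\end{theorem}

Under the same hypotheses and learning rate, Theorem 1 of \cite{source} states the bound
\begin{equation}\label{eq:old}
\frac{18B^2}{\I^2}\max\left\{\log\frac{6m}{\delta},\frac{3B\sqrt2}{\I}\right\}+\frac{48B\log n}{\I}\,\frac{\log m+2}{1-\lambda_{\max}(W)}.
\end{equation}
Here $\lambda_{\max}(W)$ is the second largest modulus of an eigenvalue \cite[Lemma 2]{srj}, which equals $\sigma_2(W)$ by symmetry. Each term of \eqref{eq:main} is smaller than the corresponding term of \eqref{eq:old}, so the original theorem follows in full. The contribution of order $B^3/\I^3$ has disappeared. The proof also allows the signals of different agents in the same round to be dependent.

\subsection{Switching Network Topology}
For random networks and $\eta=1$, Proposition 2 of \cite{source} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\log\|\mu_{i,t}-\base_1\|_{\rm TV}\le-\I t+\sqrt{2B^2t\log\frac m\delta}+\frac{8B\log n}{\gamma}+\log m.
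\end{equation}
This is false in general, and the Appendix gives a counterexample with two agents. The derivation of \eqref{eq:claim} applies McDiarmid's inequality conditionally on the matrices, but centers it at the unconditional mean. It therefore misses the chance that an agent stays isolated for a long time, an effect analyzed in \cite{bajovic}. Theorem 1 of \cite{source} is not affected.

The bound can be repaired by letting the network term depend on $\delta$. As in the analysis of gossip by Boyd et al.\ \cite{boyd}, we measure mixing by
\[
\tilde\gamma:=1-\sigma_2\big(\Ex[W(t)^2]\big).
\]

\begin{proposition}\label{prop:switch}
Suppose that {\bf A1}--{\bf A3} hold and $\eta=1$. Then $\tilde\gamma>0$, and for each $i\in[n]$, $t\ge1$ and $\delta\in(0,1)$,
\[
\log\|\mu_{i,t}-\base_1\|_{\rm TV}\le-\I t+\sqrt{\frac{8B^2t}{n}\log\frac{2m}\delta}+\frac{11B}{\tilde\gamma}\log\frac{4n}{\delta}+\log m
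\]
with probability at least $1-\delta$.
\end{proposition}

Pairwise gossip satisfies $W(t)^2=W(t)$, so in that case $\tilde\gamma=\gamma$. For any network in the model, the choice $\delta=t^{-2}$ and the Borel-Cantelli lemma give $\limsup_t\frac1t\log\|\mu_{i,t}-\base_1\|_{\rm TV}\le-\I$ almost surely. The almost sure learning claimed in \cite{source} therefore holds, with the same exponent.

\section{Conclusion}\label{sec:conclusion}
We reproved the time-independent bound on the decentralization cost by summing $L^p$ norms. One elementary lemma handled both the network and the signals, and it gave a smaller bound than the original. In switching networks, the same lemma supplied the dependence on the confidence level that the earlier statement lacked.

\section*{Appendix: Omitted Proofs}
Both results rest on Lemma \ref{lem:sum}, which is stated and proved right after the first proof.

\medskip\noindent
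\textbf{\emph{Proof of Theorem \ref{thm:cost}.}}
Let $\varepsilon_t:=1-\mu_t(1)$ be the error of the centralized detector.

\smallskip\noindent
{\it Step 1: the scores stay close.} In a fixed network $v_\tau=W^\tau v_0$, so $b_\tau^p\le b_\tau\le\sqrt n\,(1-\gamma)^\tau$ for any $p\geq1$. Apply Lemma \ref{lem:sum} to the constants $b_\tau$ with $p=\log_2n$, for which $(\sqrt n)^{1/p}=\sqrt2$. By \eqref{eq:unroll},
\[
\eta\|\phi_{i,t}-\phi_t\|_\infty\le2\eta B\,\frac{\sqrt2\log_2n}{\gamma}=\frac{\sqrt2}{8\log2}<0.26 .
\]

\smallskip\noindent
{\it Step 2: round $t$ costs at most $\varepsilon_t/e$.} Let $d$ be the vector $\eta(\phi_{i,t}-\phi_t)$, shifted by a constant so that $d(1)=0$. By Step 1, any two of its coordinates differ by at most $h:=0.52$. Thus $|d(k)|\le h$ and
\[
\frac{\mu_{i,t}(k)}{\mu_t(k)}=\frac{e^{d(k)}}{\sum_z\mu_t(z)e^{d(z)}}\in[e^{-h},e^h].
\]
Jensen's inequality and the fact that $h(e^h-1)<0.36<1/e$ now give
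\begin{equation}\label{eq:round}
\begin{aligned}
D_{KL}(\mu_{i,t}\|\mu_t)&=\sum_k\mu_{i,t}(k)d(k)-\log\sum_k\mu_t(k)e^{d(k)}\\
&\le\sum_{k\ge2}\big(\mu_{i,t}(k)-\mu_t(k)\big)d(k)\le h(e^h-1)\,\varepsilon_t\le\varepsilon_t/e .
\end{aligned}
\end{equation}

\smallskip\noindent
{\it Step 3: the errors have a bounded sum.} Put $\lambda:=\I/(8B^2)$, $a:=\I^2/(16B^2)\le1/4$ and $r:=\lambda/\eta$. For $k\ge2$, the difference $S_t(k):=\phi_t(k)-\phi_t(1)$ is a sum of $t$ independent copies of a variable $X$ with $|X|\le2B$ and $\Ex X=-\I(\theta_1,\theta_k)\le-\I$. Since $|\lambda X|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\Ex\, e^{\lambda X}\le1-\lambda\I+4\lambda^2B^2=1-a .
\]
We have $\mu_t(k)\le\mu_t(k)/\mu_t(1)=e^{\eta S_t(k)}$, so $\varepsilon_t\le m\max_{k\ge2}e^{\eta S_t(k)}$. As $\varepsilon_t\le1$, every $p\ge r$ satisfies
\[
\Ex\,\varepsilon_t^p\le\Ex\,\varepsilon_t^r\le m^r\sum_{k\ge2}\Ex\, e^{\lambda S_t(k)}\le m^{r+1}(1-a)^t .
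\]
Take $p:=(r+1)\log(em)+\log(1/\delta)$, so that $p\geq r+1$ and $m^{r+1}e^{-p}\le\delta$. By Lemma \ref{lem:sum}, we have $\sum_{t\geq0}\varepsilon_t\le ep/a$ with probability at least $1-\delta$. On this event, \eqref{eq:round} yields for all $i$ and $T$
\[
\Cost_{i,T}\le\frac pa=\frac{16B^2}{\I^2}\log\frac{em}\delta+\frac{2\log(em)}{\eta\,\I},
\]
which is \eqref{eq:main}. \hfill$\blacksquare$

\begin{lemma}\label{lem:sum}
Let $p\ge1$ and $a\in(0,1]$. Let $Y_0,Y_1,\dots$ be a finite or infinite sequence of nonnegative random variables with $\Ex\, Y_t^p\le A(1-a)^t$ for all $t$, where $0^0=1$. Then
\[
\Big\|\sum_tY_t\Big\|_{L^p}\le A^{1/p}\,\frac pa\qquad\text{and}\qquad\Prob\Big(\sum_tY_t>\frac{ep}a\Big)\le Ae^{-p}.
\]
\end{lemma}

\noindent
\textbf{\emph{Proof.}} Concavity gives $(1-a)^{1/p}\le1-a/p$, so $\|Y_t\|_{L^p}\le A^{1/p}(1-a/p)^t$. The first claim follows by the triangle inequality and summing this geometric series. The second is Markov's inequality for $(\sum_tY_t)^p$. \hfill$\blacksquare$

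\bigskip\noindent
\textbf{\emph{Counterexample to \eqref{eq:claim}.}}
Let $n=m=2$. Agent 1 observes a fair coin under both states. Agent 2 observes a coin whose probability of heads is $3/4$ under $\theta_1$ and $1/4$ under $\theta_2$. Then {\bf A1} and {\bf A2} hold with $B=\log4$ and $\I=\frac14\log3$.

Given $t>30$, consider the network whose matrix in every round is $\frac12\one\one^\top$ with probability $30/t$, and the identity otherwise. It satisfies {\bf A3} with $\gamma=30/t$. With probability $(1-30/t)^t$, the agents do not communicate in the first $t$ rounds, and then $\|\mu_{1,t}-\base_1\|_{\rm TV}=1/2$. For large $t$, this probability exceeds $\delta:=e^{-31}$. The right side of \eqref{eq:claim}, however, equals
\[
\Big(-\frac{\log3}4+\frac{8\log4\,\log2}{30}\Big)t+O(\sqrt t)\le-0.018\,t+O(\sqrt t),
\]
which is below $\log(1/2)$ for large $t$. Hence \eqref{eq:claim} fails with probability greater than $\delta$. \hfill$\blacksquare$

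\bigskip\noindent
\textbf{\emph{Proof of Proposition \ref{prop:switch}.}}
The matrix $M:=\Ex[W(t)^2]$ is symmetric and stochastic. Since $[W(t)^2]_{ij}\ge[W(t)]_{ii}[W(t)]_{ij}$, it is positive wherever $W$ is. It is therefore irreducible and aperiodic, and $\tilde\gamma>0$.

Keep the notation $S_t(k)=\phi_t(k)-\phi_t(1)$. The inequality $\mu_{i,t}(k)\le\exp\{\phi_{i,t}(k)-\phi_{i,t}(1)\}$ and \eqref{eq:unroll} give
\begin{equation}\label{eq:split}
\log\|\mu_{i,t}-\base_1\|_{\rm TV}=\log\sum_{k\ge2}\mu_{i,t}(k)\le\log m+\max_{k\ge2}S_t(k)+4B\sum_{\tau=0}^{t-1}b_\tau .
\end{equation}

For the last term, note that $v_{\tau+1}=W(t-\tau)v_\tau$, where $W(t-\tau)$ is independent of $v_\tau$ and $v_\tau\perp\one$. As in \cite{boyd}, it follows that
\[
\Ex\|v_{\tau+1}\|_2^2=\Ex[v_\tau^\top Mv_\tau]\le(1-\tilde\gamma)\,\Ex\|v_\tau\|_2^2 .
\]
With $p:=\log(4n/\delta)>2$, we obtain $\Ex\, b_\tau^p\le\Ex\, b_\tau^2\le n(1-\tilde\gamma)^\tau$. By Lemma \ref{lem:sum}, outside an event of probability at most $\delta/4$,
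\[
4B\sum_{\tau=0}^{t-1}b_\tau\le\frac{4eBp}{\tilde\gamma}\le\frac{11B}{\tilde\gamma}\log\frac{4n}\delta .
\]

For the middle term, $S_t(k)$ is a sum of $nt$ independent variables in $[-2B/n,2B/n]$, and its mean is at most $-\I t$. Lemma \ref{lem:hoeffding} and a union bound over $k$ show that, outside an event of probability at most $\delta/2$,
\[
\max_{k\ge2}S_t(k)\le-\I t+\sqrt{\frac{8B^2t}n\log\frac{2m}\delta}.
\]
Substituting both estimates into \eqref{eq:split} proves the proposition. \hfill$\blacksquare$

\begin{lemma}[Hoeffding's inequality \cite{hoeffding}]\label{lem:hoeffding}
If $S$ is a sum of $N$ independent random variables, each taking values in an interval of length $L$, then $\Prob(S-\Ex S\ge x)\le\exp\{-2x^2/(NL^2)\}$ for all $x>0$.
\end{lemma}

\end{document}
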